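# Margin Collapse under Prediction-Space KL on Unlabeled Inputs: Sharp Worst-Case Exponents for Isotropic Transfer Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-distillation can be viewed as the Bregman proximal point algorithm (BPPA) with the Kullback-Leibler (KL) divergence between predictions. When predictions are compared on the training inputs, it can miss the maximum margin, and so can the squared distance between logits. Comparing them on unlabeled Gaussian inputs repairs the squared distance. We show that it does not repair KL, and we determine the loss.

We consider linear classifiers trained from the origin with the exponential loss and exact proximal steps. The $n$ labeled samples lie in dimension at least two and have norm at most $R$ and margin at least $\gamma$, where $\gamma<R/\sqrt2$. For standard Gaussian unlabeled inputs and any fixed stepsize, the worst-case limiting margin is

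$$n^{-\min\left\{1,\ \frac{\sqrt3}{2\pi}\sqrt{\gamma^{-2}-R^{-2}}\right\}+o(1)}.$$

For the usual loss-normalized stepsizes it is $\exp(-(1+o(1))\sqrt{\log n\log\log n})$. The guarantees come from a local form of the alignment between primal and dual steps, and planar examples match them. Under either schedule, the worst-case margin tends to zero for every fixed unlabeled distribution with finite mean and full span, even if the KL divergence on the training inputs is added.

## 1 Introduction

On separable data, the divergence used by BPPA decides which classifier it returns. Anonymous (2027) quantifies this through an *alignment constant* $c_w$, the smallest cosine between a primal step and its mirror image. Under growth and curvature conditions, BPPA attains the fraction $c_w$ of the maximum margin, and this is exact for quadratic divergences.

That paper also treats two geometries with $c_w=0$. With KL on the parameters, a margin is still maximized. With KL on the predictions for linearly independent training inputs, and gradient-descent inner steps, the limit is the minimum-norm interpolator of the labels, whose margin can be poor.

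The squared distance between logits selects the same interpolator, so one may suspect the choice of inputs. Distillation can instead use an unlabeled *transfer distribution* (Hinton et al., 2015). With a standard Gaussian one, the squared distance becomes Euclidean and BPPA maximizes the margin. The KL divergence becomes smooth, strictly convex and rotation invariant, and its regularization path is the ridge path. This raises two questions.

**Q1: Does some transfer distribution give prediction-space KL a constant fraction of the maximum margin?**

**Q2: When the alignment constant vanishes, can alignment still give the correct worst-case margin?**

**The main difficulty and our approach.** The mirror map of prediction-space KL is bounded. The dual iterates travel a finite distance, so the effect of the early steps never fades. For Gaussian inputs the direction freezes as the norm grows, and the final margin is governed by the norm at which the last sample is separated. We bound this norm using the alignment at radius $r$, which is of order $1/r$. We then construct data that delay separation for as long as the bound allows. There are three contributions.

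First, the answer to **Q1** is negative for every fixed transfer distribution with finite mean and full span (Theorem 3.1).

Second, the answer to **Q2** is positive for a class of isotropic geometries that includes the Gaussian one. Local alignment gives a margin polynomial in $1/n$ for all non-summable stepsizes (Theorem 4.2). For $\gamma<R/\sqrt2$, sufficiently small stepsizes attain its exponent, while a fixed stepsize caps the exponent at one (Corollary 5.3). The hard datasets are i.i.d. samples from fixed planar distributions (Theorem 5.1).

Third, in the same setting, loss-normalized stepsizes make the collapse subpolynomial. We find the rate, including the leading constant in the exponent (Theorems 4.2 and 5.2).

**Relation to prior work.** Margin guarantees are known for gradient descent (Soudry et al., 2018), homogeneous potentials (Sun et al., 2023), and smooth strongly convex divergences (Li et al., 2021). Pesme et al. (2024) and Jacobs & Montúfar (2026) study more general mirror flows but assume an unbounded mirror map. The former note that the limit can change without this assumption.

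Prediction-space KL is the geometry of natural gradient. Kerekes et al. (2021) analyze its flow with the sample Fisher matrix and test the population Fisher matrix experimentally. The latter is also studied empirically by Pascanu & Bengio (2013), and for regression by Amari et al. (2020).

Ji et al. (2020) show that polynomially tailed *losses* can produce poor margins, and the imbalanced dataset of Section 3 is in the spirit of their examples. Here the loss is exponential, and the collapse comes from the divergence.

## 2 Problem Setup

**Notation.** Norms are Euclidean and $d\ge2$. A dataset consists of signed samples $z_i=y_ix_i\in\mathbb R^d$, $i\le n$. It belongs to $\mathcal S_n(\gamma,R)$ if $\|z_i\|\le R$ and $\langle u^*,z_i\rangle\ge\gamma>0$ for all $i$ and some unit vector $u^*$. Put

$$\mathcal L(\theta)=\frac1n\sum_i e^{-\langle\theta,z_i\rangle},\qquad f=-\log\mathcal L,\qquad \mu(\theta)=\min_i\frac{\langle\theta,z_i\rangle}{\|\theta\|}.$$

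The function $f$ is concave and $f(0)=0$. Its gradient is the average of the samples with weights proportional to their losses. Hence

$$f(\theta)-\log n\le\min_i\langle\theta,z_i\rangle\le\langle\nabla f(\theta),\theta\rangle\le f(\theta)\le R\|\theta\|.\tag{1}$$

For a distance-generating function $w$ with Bregman divergence $D_w$, BPPA starts at $\theta_0=0$ and sets

$$\theta_{t+1}=\operatorname*{argmin}_\theta\ \mathcal L(\theta)+\frac1{2\eta_t}D_w(\theta,\theta_t).$$

Write $\mathcal L_t,f_t,v_t,\psi_t$ for the values of $\mathcal L,f,\nabla f,\nabla w$ at $\theta_t$. Let $r_t=\|\theta_t\|$ and $\delta_t=f_{t+1}-f_t$. Stationarity reads

$$\psi_{t+1}=\psi_t+\tau_tv_{t+1},\qquad \tau_t=2\eta_t\mathcal L_{t+1}.\tag{2}$$

**Stepsizes.** We consider two schedules.

- *Constant:* $\eta_t=\eta n^{-\beta}$, with $\eta>0$ and $\beta\ge0$ fixed. The basic case is $\beta=0$.
- *Adaptive:* $\eta_t=\alpha_t/\mathcal L_t$, for a fixed sequence with $\underline\alpha/\sqrt{t+1}\le\alpha_t\le\overline\alpha$ and $\underline\alpha>0$. This includes the schedule of Nacson et al. (2019), Li et al. (2021) and Anonymous (2027).

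The *worst-case margin* of a divergence and a schedule is

$$M_n=\inf_{\mathcal S_n(\gamma,R)}\ \limsup_{t\to\infty}\mu(\theta_t).$$

Asymptotic statements refer to $n\to\infty$. Constants $c,C>0$ never depend on $n$ or on the dataset.

**The divergence.** Let $\sigma$ be the sigmoid and $\nu$ a transfer distribution. Then

$$\mathbb E_{x\sim\nu}\,\mathrm{KL}\big(\mathrm{Bern}(\sigma(\langle\theta',x\rangle))\,\|\,\mathrm{Bern}(\sigma(\langle\theta,x\rangle))\big)=D_{W_\nu}(\theta,\theta'),$$

where $W_\nu(\theta)=\mathbb E_\nu\log\cosh(\langle\theta,x\rangle/2)$. We write $D_{\rm pred}$ when $\nu$ is the empirical distribution of the training inputs.

**Condition 1 (Bounded mirror map).** *The function $w$ is differentiable and strictly convex, $\nabla w(0)=0$, and $\nabla w$ is bounded.*

This holds for $W_\nu$ whenever $\mathbb E_\nu\|x\|<\infty$ and the support of $\nu$ spans $\mathbb R^d$.

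**Condition 2 (Isotropy).** *In addition, $\nabla w(\theta)=\rho(\|\theta\|)\theta/\|\theta\|$, where $\rho\in C^1(0,\infty)$ and $\rho'>0$. As $r\to\infty$, $\rho(r)\to1$ and $r^3\rho'(r)\to b^2$ for some $b>0$.*

Condition 2 implies, for some $C_0$,

$$1-\rho(r)^2\sim b^2/r^2\quad(r\to\infty),\qquad 1-\rho(r)^2\le C_0/r^2\quad(r>0).\tag{3}$$

**Example 2.1 (Gaussian inputs).** Let $\nu$ be rotation invariant with finite mean. Suppose that its first coordinate $X$ has a bounded continuous density $p_X$ with $p_X(0)>0$. For an independent standard logistic variable $\xi$,

$$\|\nabla W_\nu(\theta)\|=\mathbb E[X\sigma(rX)]=\mathbb E[X\mathbf 1\{X>\xi/r\}],\qquad r=\|\theta\|.$$

The derivative in $r$ is $r^{-3}\mathbb E[\xi^2p_X(\xi/r)]$, and $\mathbb E\xi^2=\pi^2/3$. Thus $w=W_\nu/\mathbb EX_+$ satisfies Condition 2 with $b^2=\pi^2p_X(0)/(3\,\mathbb EX_+)$. The normalization only rescales the stepsizes. For $\nu=\mathcal N(0,I)$ we get $b=\pi/\sqrt3$ in every dimension.

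**Lemma 2.2 (Finite dual path).** *Under Condition 1, each proximal step has a unique solution and $\delta_t\ge0$. If $\sum_t\eta_t=\infty$, then $\mathcal L_t\to0$, $r_t\to\infty$, and $\psi_t$ has a limit $\psi_\infty$. If Condition 2 also holds, then $\sum_t\tau_t\le1/\gamma$ and $\theta_t/r_t\to\psi_\infty$.*

*Proof.* The function $D_w(\cdot,\theta_t)$ is strictly convex and has a minimizer, so it is coercive. Hence the step is well posed, and comparison with $\theta_t$ gives $\delta_t\ge0$. By (2), $\gamma\sum_{t<T}\tau_t\le\langle\psi_T,u^*\rangle\le\sup\|\nabla w\|$. So $\psi_t$ converges and $\sum_t\eta_t\mathcal L_{t+1}<\infty$, which gives the remaining claims. □

Under Condition 2 we write $\mu_\infty=\lim_t\mu(\theta_t)$.

## 3 Arbitrary Transfer Distributions: Only the Trivial Margin Survives

Every nonzero nonnegative combination of the samples has cosine at least $\gamma/R$ with $u^*$. Splitting it along $u^*$ and the orthogonal complement shows that its margin is at least $2\gamma^2/R-R$. A bounded mirror map guarantees nothing better as $n$ grows.

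**Theorem 3.1 (No margin guarantee).** *Assume Condition 1, and fix $\lambda\ge0$ and $0<\gamma\le R$. For the divergence $D_w+\lambda D_{\rm pred}$, with a constant stepsize independent of $n$ or with an adaptive schedule,*

$$\limsup_{n\to\infty}M_n\le\max\{0,\ 2\gamma^2/R-R\}.$$

*In particular, $M_n\to0$ when $\gamma\le R/\sqrt2$.*

**Proof idea.** Many copies of one sample drive $\psi_t$ almost to a smooth boundary point of the range of the mirror map. A single further sample matters only when there is no room left to turn. See Appendix A.

## 4 Isotropic Transfer Distributions: Guarantees from Local Alignment

Under Condition 2, the Hessian of $w$ has condition number $\kappa\sim r^2/b^2$ at radius $r$. The Kantorovich constant $2\sqrt\kappa/(1+\kappa)$ of Anonymous (2027, Theorem 3.8) is then about $2b/r$. It tends to zero, but its integral diverges. This suggests that $f$ grows at least logarithmically in the radius. For $0<\gamma<R$, define

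$$\Gamma=(\gamma^{-2}-R^{-2})^{-1/2},\qquad a_*=2b\Gamma.$$

**Proposition 4.1 (Local alignment inequality).** *Assume Condition 2 and let $0<a<a_*$. There are $r_*,C\ge1$ such that, for all positive stepsizes and all data in $\mathcal S_n(\gamma,R)$, the radii $\hat r_t=\max\{r_t,r_*\}$ satisfy*

$$\hat r_{t+1}/\hat r_t\le\min\{e^{\delta_t/a},\ C(1+\delta_t)\}.$$

**Theorem 4.2 (Margin guarantees).** *Assume Condition 2 and $0<\gamma<R$, and put $N=2+\log n$. Uniformly over $\mathcal S_n(\gamma,R)$:*

*(1) (any schedule) if $\sum_t\eta_t=\infty$ and $0<a<a_*$, then $\mu_\infty\ge c\,n^{-1/a}/N$, with $c$ independent of the stepsizes;*

*(2) (constant stepsize) $\mu_\infty\ge c\,n^{-1-\beta}/N^2$;*

*(3) (adaptive stepsize) $\mu_\infty\ge\exp\big(-(1+o(1))\sqrt{\log n\log\log n}\big)$.*

**Proof idea.** Once $\mathcal L_t<1/n$, the soft margin $(f_t-\log n)/r_t$ never decreases. This adapts a monotonicity argument of Lyu & Li (2020). It remains to bound the radius at that time. Proposition 4.1 gives (1). Parts (2) and (3) use the fact that every dual step must fit inside the unit ball. See Appendix B.

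## 5 Matching Examples: The Exact Worst-Case Exponents

**Theorem 5.1 (Constant stepsize).** *Assume Condition 2 and $0<\gamma<R/\sqrt2$. Let $\eta_t=\eta n^{-\beta}$ and $a>\max\{a_*,1/(1+\beta)\}$. There is a planar distribution, independent of $n$, whose i.i.d. samples always lie in $\mathcal S_n(\gamma,R)$ and satisfy*

$$\mu_\infty\le C(\log n/n)^{1/a}$$

*with probability tending to one.*

**Proof idea.** A large cluster pushes the first coordinate of $\theta_t$ below $-b$. The other samples are $(G,\epsilon)$, where $G$ is slightly above $\Gamma$ and $\Pr(\epsilon\le s)\propto s^a$. Far out on the line where the first coordinate equals $-b$, its velocity has the sign of $2bG-a<0$. The iterates therefore remain on the wrong side of the line until the sample stops resolving the power law. See Appendix C.

**Theorem 5.2 (Adaptive stepsize).** *Assume Condition 2 and $0<\gamma<R/\sqrt2$. For each adaptive schedule there are planar datasets in $\mathcal S_n(\gamma,R)$ with*

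$$\mu_\infty\le\exp\big(-(1-o(1))\sqrt{\log n\log\log n}\big).$$

**Proof idea.** We place a small group of samples on the decision boundary of each iterate. The next step then multiplies the radius by order $\log r_t$ and divides the loss by roughly $r_t$. Since the samples also affect the earlier iterates, we choose them all at once by Brouwer's theorem. See Appendix C.

**Corollary 5.3 (Exact worst case).** *Under Condition 2 and for $0<\gamma<R/\sqrt2$,*

$$M_n=\begin{cases}n^{-\min\left\{1+\beta,\ \frac1{2b}\sqrt{\gamma^{-2}-R^{-2}}\right\}+o(1)}&\text{for }\eta_t=\eta n^{-\beta},\\[4pt] \exp\big(-(1+o(1))\sqrt{\log n\log\log n}\big)&\text{for adaptive stepsizes.}\end{cases}$$

*Proof.* Combine Theorems 4.2, 5.1 and 5.2, letting $a$ approach the ends of its allowed ranges. □

For standard Gaussian inputs, $R=1$ and a fixed stepsize, the exponent equals one exactly when $\gamma\le(1+4\pi^2/3)^{-1/2}\approx0.266$. Below this threshold, smaller stepsizes make the worst case strictly worse.

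The collapse comes from iterating the proximal step. A minimizer of $\mathcal L+w/(2\eta)$ minimizes $\mathcal L$ on a Euclidean ball, so its margin tends to the maximum as $\eta\to\infty$ (Rosset et al., 2004).

## 6 Conclusion

For **Q1**, no fixed transfer distribution with finite mean and full span secures a constant fraction of the maximum margin. For **Q2**, local alignment is sharp in the isotropic geometries of Condition 2, up to a stepsize effect that we also determine.

The results concern the worst-case margin and make no claim about test error. The labeled inputs in the examples are not drawn from the transfer distribution. That matched case remains open, as do exact exponents for general anisotropic distributions.

## A Proofs in Section 3

We use two standard facts. First, the gradient of a differentiable strictly convex function on $\mathbb R^d$ is a homeomorphism onto an open convex set (Rockafellar, 1970, Theorem 26.5). Second, if finite convex functions converge pointwise to one with a unique minimizer, their minimizers converge to it. By induction, each fixed iterate is therefore continuous in the samples and their weights.

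### Proof of Theorem 3.1

**Step 1 (the data).** Let $\Omega=\nabla w(\mathbb R^d)$, and let $hu$, with $h>0$ and $\|u\|=1$, be a point of $\partial\Omega$ nearest to the origin. The set $\Omega$ contains the open ball of radius $h$, so $u$ is its only unit outer normal at $hu$.

Fix $\epsilon\in(0,1]$ with $\epsilon\ge2\gamma^2/R^2-1$. Take $n-1$ copies of $Ru$ and one sample $z'$ with $\|z'\|=R$ and $\langle z',u\rangle=\epsilon R$. The maximum margin is $R\sqrt{(1+\epsilon)/2}\ge\gamma$.

The dual iterate is $\psi_t=\nabla w(\theta_t)+P_t$, where

$$P_t=\frac\lambda{2n}\sum_i\tanh(\langle\theta_t,z_i\rangle/2)\,z_i,\qquad \|P_t\|\le\lambda R/2.$$

Lemma 2.2 applies to the combined divergence, and $\langle\psi_t,u\rangle\le H:=h+\lambda R/2$. Every sample satisfies $\|z_i\|\le\langle z_i,u\rangle/\epsilon$, so (2) gives

$$\|\psi_\infty-\psi_t\|\le\epsilon^{-1}\langle\psi_\infty-\psi_t,u\rangle\le\epsilon^{-1}\|Hu-\psi_t\|.\tag{4}$$

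**Step 2 (the dual limit).** Consider first the one-point dataset $\{Ru\}$. Both $\psi_t$ and $P_t$ are multiples of $u$, hence so is $\nabla w(\theta_t)$. Since $\langle\theta_t,u\rangle\to\infty$ and $\langle\nabla w(\theta_t),\theta_t\rangle>0$, this multiple is eventually positive. It approaches $\partial\Omega$, so $\nabla w(\theta_t)\to hu$. Also $P_t\to\lambda Ru/2$, and therefore $\psi_t\to Hu$.

For the data of Step 1, each fixed $\psi_t$ tends to its one-point value as $n\to\infty$. Letting $n\to\infty$ and then $t\to\infty$ in (4) gives $\psi_\infty\to Hu$.

**Step 3 (the direction).** For each $n$, take a limit point $(u^{(n)},g^{(n)},P^{(n)})$ of $(\theta_t/r_t,\nabla w(\theta_t),P_t)$ along times that realize $\limsup_t\mu(\theta_t)$. Monotonicity of $\nabla w$ gives $\langle g^{(n)}-g,u^{(n)}\rangle\ge0$ for all $g\in\Omega$.

We have $g^{(n)}+P^{(n)}\to Hu$, $\langle g^{(n)},u\rangle\le h$ and $\|P^{(n)}\|\le\lambda R/2$. These force $P^{(n)}\to\lambda Ru/2$ and $g^{(n)}\to hu$. Every limit point of $u^{(n)}$ is thus an outer normal at $hu$, so $u^{(n)}\to u$. Hence $M_n\le\langle u^{(n)},z'\rangle\to\epsilon R$. Take the infimum over admissible $\epsilon$. Finally, $M_n\ge0$ because $\mathcal L_t\to0$. □

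## B Proofs in Section 4

**Reading guide.** Condition 2 holds throughout. We prove Proposition 4.1, collect four estimates on the iterates, and then prove Theorem 4.2. Within a step, write $\theta_t=ru$ and $\theta_{t+1}=r'u'$ with unit vectors $u,u'$, taking $u=u'$ if $t=0$. Also write $v=v_{t+1}$ and $\tau=\tau_t$.

### Proof of Proposition 4.1

Put $\hat r=\hat r_t$. We may assume $r'>\hat r$. Define

$$A=\rho(r')-\rho(r)\in(0,1),\quad B=\rho(r)\|u'-u\|,\quad m=\frac{r+r'}2,\quad k=\sqrt{1-\frac{\gamma^2}{R^2}}=\frac\gamma\Gamma.$$

**Step 1 (one step).** Expanding the inner product gives

$$\langle\psi_{t+1}-\psi_t,\theta_{t+1}-\theta_t\rangle=A(r'-r)+\tfrac12\big(\rho(r')r+\rho(r)r'\big)\|u'-u\|^2\ge A(r'-r)+mB^2.$$

The vector $u+u'$ is a nonnegative combination of samples, so its cosine with $u^*$ is at least $\gamma/R$. It is orthogonal to $u'-u$, hence $\langle u'-u,u^*\rangle\le k\|u'-u\|$. Therefore

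$$\gamma\tau\le\langle Au'+\rho(r)(u'-u),u^*\rangle\le A+kB.$$

Concavity gives $\delta_t\ge\langle v,\theta_{t+1}-\theta_t\rangle$. Combining these bounds with (2),

$$\frac{\delta_t}\gamma\ge\frac{A(r'-r)+mB^2}{A+kB}.\tag{5}$$

**Step 2 (the exponential bound).** Let $b_0^2=\inf_{s\ge r_*}s^3\rho'(s)$. Since $a<2b\Gamma$, we can choose $r_*$ so that

$$4b_0^2\Big(1-\frac a{\gamma r_*}\Big)\ge\frac{a^2}{\Gamma^2}.$$

Put $x=(a/\gamma)\log(r'/\hat r)$, so that $x\le a(r'-\hat r)/(\gamma r_*)$. The quantity $m(r'-r-x)$ decreases in $r$. Replacing $r$ by $\hat r$ gives

$$m(r'-r-x)\ge\Big(1-\frac a{\gamma r_*}\Big)\int_{\hat r}^{r'}s\,ds,\qquad A\ge b_0^2\int_{\hat r}^{r'}s^{-3}ds.$$

By Cauchy–Schwarz, the product of the integrals is at least $\log^2(r'/\hat r)$. Thus $4Am(r'-r-x)\ge k^2x^2$, and the quadratic $mB^2-kxB+A(r'-r-x)$ in $B$ is nonnegative. By (5), $\delta_t\ge\gamma x$, which is the first bound.

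**Step 3 (the linear bound).** Suppose $r'\ge2\hat r$. Then $r'-r\ge r'/2$, $m\ge r'/2$ and $A\ge3b_0^2/(8\hat r^2)$. Also $A+kB\le3(A+B^2)/(2\sqrt A)$. So (5) yields

$$\delta_t\ge\gamma r'\sqrt A/3\ge\gamma b_0r'/(5\hat r).$$

Take $C=\max\{2,5/(\gamma b_0)\}$. □

**Lemma B.1.** *For data in $\mathcal S_n(\gamma,R)$:*

*(i) $\tau_tr_{t+1}\le C(1+f_{t+1})$.*

*(ii) If $g_t:=f_t-\log n>0$, then $g_{t+1}/r_{t+1}\ge g_t/r_t$.*

*(iii) For a constant or adaptive schedule and $s>0$, $r_t\le s$ implies $r_{t+1}\le\Xi(s)$, where $\Xi(s)<\infty$ does not depend on $n$, $t$ or the data.*

*(iv) For an adaptive schedule, $Rr_t\ge f_t\ge t$ whenever $t\ge C$.*

*Proof.* (i) By (1) and $\|v\|\ge\gamma$,

$$1>\|\psi_{t+1}-\tau v\|^2\ge\rho(r')^2-2\tau f_{t+1}/r'+\gamma^2\tau^2.$$

With (3), this gives $\gamma^2(\tau r')^2\le C_0+2f_{t+1}\tau r'$, and (i) follows.

(ii) Let $H=\langle v,\theta_{t+1}\rangle-g_{t+1}$, which is nonnegative by (1). Concavity gives $g_t\le\langle v,\theta_t\rangle-H$. Thus $\langle v,u\rangle>0$, and (2) implies $r'>r$. Moreover, $\tau\langle v,u'-u\rangle=(\rho(r)+\rho(r'))(1-\langle u,u'\rangle)\ge0$. Hence

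$$g_t/r\le\langle v,u\rangle-H/r\le\langle v,u'\rangle-H/r'=g_{t+1}/r'.$$

(iii) Both schedules satisfy $\eta_t\le C/\mathcal L_t\le Ce^{Rs}$. By (1),

$$\rho(r')-\rho(r)\le\tau\langle v,u'\rangle\le2\eta_tf_{t+1}e^{-f_{t+1}}/r'\le\eta_t/r'.$$

So $r'\le\Xi(s):=\max\{2s,\ Ce^{Rs}/(\rho(2s)-\rho(s))\}$.

(iv) Here $\tau_s=2\alpha_se^{-\delta_s}$. Jensen's inequality gives $1/\gamma\ge\sum_{s<t}\tau_s\ge2\underline\alpha\sqrt t\,e^{-f_t/t}$, so $f_t\ge t$ for large $t$. The other inequality is in (1). □

### Proof of Theorem 4.2

Let $T$ be the last index with $f_T<1+\log n$. Then $g_{T+1}\ge1$ and $1+\delta_T\le1+\log n+g_{T+1}\le Ng_{T+1}$. By (1), Lemma B.1(ii) and Proposition 4.1,

$$\mu_\infty\ge\frac{g_{T+1}}{r_{T+1}}\ge\frac1{CN\hat r_T}.\tag{6}$$

**Part (1).** Proposition 4.1 telescopes to $\hat r_T\le r_*e^{f_T/a}\le r_*(en)^{1/a}$. Apply (6).

**Part (2).** If $T\ge1$, then $\tau_{T-1}\ge2\eta n^{-1-\beta}/e$. Lemma B.1(i) gives $\hat r_T\le CNn^{1+\beta}$, which also holds for $T=0$. Apply (6).

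**Part (3).** For large $n$, Lemma B.1(iv) gives $T<N$. Lemma B.1(i) then gives $\delta_t\ge\log r_{t+1}-2\log N$ for all $t<T$.

Put $\ell_t=\log\hat r_t$ and $\ell=\max_{t\le T}\ell_t$. We may assume $\ell\ge\sqrt N$. Consider a step $t<T$ with $\ell_{t+1}\ge\max\{\ell_t,\sqrt N\}$. It has $\delta_t\ge(1-o(1))\ell_{t+1}$. Since $\log(C(1+x))/x$ decreases in $x$, Proposition 4.1 yields

$$\ell_{t+1}-\ell_t\le\log\big(C(1+\delta_t)\big)\le(1+o(1))\,\delta_t\,\frac{\log\ell_{t+1}}{\ell_{t+1}}.$$

Consequently, every step $t<T$ increases $\max\{\ell_t^2,N\}$ by at most $(2+o(1))\delta_t\log\ell$. Summing,

$$\ell^2\le N+(2+o(1))N\log\ell.$$

This forces $\log\ell\le(\frac12+o(1))\log N$, and hence $\ell\le(1+o(1))\sqrt{N\log N}$. Apply (6). □

## C Proofs in Section 5

**Reading guide.** Under Condition 2 the iterates stay in the span of the samples, so we work in $\mathbb R^2$. The two constructions are independent of each other.

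### Proof of Theorem 5.1

Since $\gamma<R/\sqrt2$, we have $\Gamma<R$. Choose $G\in(\Gamma,R)$ and $\zeta\in(0,1)$ with

$$2bG(1+\zeta)^3<a.\tag{7}$$

Put $\epsilon_0=\min\{R/2,\sqrt{R^2-G^2}\}$. With probability $1-p$, a sample is the *bulk* point $z^\circ=R(-\sin\phi,\cos\phi)$. Otherwise it is a *tail* point $(G,\epsilon)$, where $\Pr(\epsilon\le s)=(s/\epsilon_0)^a$ on $[0,\epsilon_0]$.

At $\phi=0$, the direction $(R,G)$ has margin $(G^{-2}+R^{-2})^{-1/2}>\gamma$ on the support. So the samples lie in $\mathcal S_n(\gamma,R)$ for small $\phi>0$.

In this proof $\theta_t=(x_t,y_t)$. We choose constants in the following order: $y_*$ large, $\phi$ small, $p$ small, and $c\le1$ small. Set $Y=c(n/\log n)^{1/a}$. Summing over tail samples, define

$$\Phi(y)=\frac1n\sum_je^{-\epsilon_jy},\qquad E(y)=-\frac{\Phi'(y)}{\Phi(y)}.$$

The function $E$ is nonincreasing, because $\Phi$ is log-convex, and $E\le\epsilon_0$.

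**Step 1 (sampling).** We claim that, with probability tending to one, the tail has at most $2pn$ samples, $\min_j\epsilon_j\le1/Y$, and

$$\Phi(y)\le Cy^{-a},\qquad yE(y)\ge\frac a{1+\zeta}\qquad(y_*\le y\le2Y).\tag{8}$$

Here $C$ and the required size of $y_*$ do not depend on $\phi$ or $p$.

Let $F_n(s)=\frac1n\#\{j:\epsilon_j\le s\}$, with mean $F(s)=p\min\{1,s/\epsilon_0\}^a$. The first two claims follow from the law of large numbers and from $nF(1/Y)\to\infty$.

Fix $\zeta'>0$. Apply Bernstein's inequality at $\epsilon_0$ and at the points of $[0,\epsilon_0]$ where $nF$ is an integer. A union bound and monotonicity give

$$|F_n-F|\le\zeta'F+C_{\zeta'}\log n/n$$

everywhere, with probability tending to one.

For $g(s)=e^{-s}$ or $g(s)=se^{-s}$, we have $\frac1n\sum_jg(\epsilon_jy)=-\int_0^\infty F_n(s/y)g'(s)\,ds$. Multiplied by $(\epsilon_0y)^a/p$, this differs from $-\int_0^\infty s^ag'(s)\,ds$ by at most

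$$\int_0^\infty\Big[\big(\zeta'+\mathbf 1\{s>\epsilon_0y_*\}\big)s^a+C_{\zeta'}(2c\epsilon_0)^a/p\Big]|g'(s)|\,ds.$$

The error is as small as we wish for small $\zeta'$, large $y_*$ and, once $p$ is fixed, small $c$. The two limiting integrals equal $I=\int_0^\infty s^ae^{-s}ds$ and $aI$. This proves (8), and we work on this event from now on.

**Step 2 (entering the region $x\le-b$).** Take $\phi$ so small that $\cos\phi\ge1/2$ and $\cos2\phi>\rho(b+y_*)$. Choose $s$ with $s\sin(\phi/2)\ge b$ and $\rho(s)\cos2\phi>\rho(b+y_*)$. Let $t_1$ be the first time with $r_t\ge s$.

For $t\le t_1$, Lemma B.1(iii) gives $r_t\le\Xi(s)$, so the tail has weight at most $2pe^{2R\Xi(s)}$ in $v_t$. For small $p$, all these $v_t$ lie within angle $\phi/2$ of $z^\circ$, and so does $\theta_{t_1}$. Hence

$$x_{t_1}\le-b,\qquad \psi_{t_1,2}>\rho(b+y_*).\tag{9}$$

All samples have a nonnegative second coordinate, so the second dual coordinate never decreases.

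If $x_t\le-b$ for all $t\ge t_1$, then $\psi_{\infty,1}\le0$. In that case $\mu_\infty\le\min_j\epsilon_j\le1/Y$, and we are done.

**Step 3 (a necessary condition for leaving).** Otherwise, take $t\ge t_1$ with $x_t\le-b<x_{t+1}$, and write $v_{t+1}=v=(v^{(1)},v^{(2)})$. The curve $\theta(s)=(\nabla w)^{-1}(\psi_t+sv)$, $0\le s\le\tau_t$, is $C^1$. Inverting the Hessian shows that its velocity at radius $r$ is

$$\frac r{\rho(r)}\big(v+\chi(r)\langle v,\theta\rangle\theta\big),\qquad \chi(r)=\frac{\rho(r)}{r^3\rho'(r)}-\frac1{r^2}\longrightarrow\frac1{b^2}\quad(r\to\infty).$$

Let $\tilde\theta=(-b,\tilde y)$ be the last point of the curve with first coordinate $-b$, and let $\tilde\psi=\nabla w(\tilde\theta)$. By (9), $\tilde y>y_*$. The first coordinate of the velocity is nonnegative at $\tilde\theta$, and $v^{(1)}\le G$. For large $y_*$, this gives

$$\langle v,\tilde\theta\rangle\le(1+\zeta)bG,\qquad v^{(2)}\tilde y=\langle v,\tilde\theta\rangle+bv^{(1)}\le2(1+\zeta)bG.\tag{10}$$

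**Step 4 (the exit has $\tilde y>Y$).** Suppose $\tilde y\le Y$. Concavity of $f$ and monotonicity of $\nabla w$ give $f_{t+1}-f(\tilde\theta)\ge\langle v,\theta_{t+1}-\tilde\theta\rangle\ge0$. By (8),

$$\mathcal L_{t+1}\le\mathcal L(\tilde\theta)\le e^{-R\tilde y/2}+e^{bG}\Phi(\tilde y)\le C\tilde y^{-a}.$$

Since $n\ge\tilde y^a$, we get $\tau_t\tilde y\le C\tilde y^{1-a(1+\beta)}$, with $C$ independent of $\phi$ and $p$. The exponent is negative, so $\tau_t\tilde y$ is arbitrarily small for large $y_*$. By (10),

$$\tilde y^2\big(\|\psi_{t+1}\|^2-\|\tilde\psi\|^2\big)\le4bG\,\tau_t\tilde y+R^2(\tau_t\tilde y)^2.$$

For large $y_*$, (3) and the monotonicity of $\rho$ now imply $y_{t+1}\le r_{t+1}\le(1+\zeta)\tilde y$.

The number $v^{(2)}$ is a convex combination of $E(y_{t+1})$ and $R\cos\phi\ge\epsilon_0$. Therefore

$$v^{(2)}\ge E(y_{t+1})\ge E\big((1+\zeta)\tilde y\big)\ge\frac a{(1+\zeta)^2\tilde y}.$$

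Together with (10), this contradicts (7).

**Step 5 (the final margin).** Since $\psi_{\infty,2}\ge\tilde\psi_2>0$, (3) gives

$$\psi_{\infty,1}^2\le1-\tilde\psi_2^2=1-\|\tilde\psi\|^2+\tilde\psi_1^2\le(C_0+b^2)/Y^2.$$

Hence $\mu_\infty\le G|\psi_{\infty,1}|+\min_j\epsilon_j\le C/Y$. □

### Proof of Theorem 5.2

Fix $\omega_*\in(0,1]$ with $R\cos(\pi/4+\omega_*/2)\ge\gamma$. Each $\omega\in[-\pi/2,\omega_*]^n$ defines a dataset $z_i=R(-\sin\omega_i,\cos\omega_i)$ in $\mathcal S_n(\gamma,R)$. Samples with $\omega_i=-\pi/2$ equal $(R,0)$ and form the *bulk*.

For $t\ge1$, let $\vartheta_t\in[0,\pi/2+\omega_*]$ be the polar angle of $\theta_t$. The logit of sample $i$ at $\theta_t$ is $Rr_t\sin(\vartheta_t-\omega_i)$.

**Step 1 (two geometric bounds).** Suppose $\langle v_{t+1},\theta_t\rangle\ge-1$. Expanding $\|\psi_t+\tau_tv_{t+1}\|^2<1$ gives $\gamma^2(\tau_tr_t)^2\le C_0+2\tau_tr_t$. If also $\rho(r_t),\rho(r_{t+1})\ge1/2$, we obtain

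$$|\vartheta_{t+1}-\vartheta_t|\le\pi\|\psi_{t+1}-\psi_t\|\le\pi R\tau_t\le C_1/r_t.\tag{11}$$

Next, suppose all dual steps from time $s$ to time $t\le\infty$ have nonnegative inner product with $\theta_s$. Then $\cos(\vartheta_t-\vartheta_s)\ge\rho(r_s)$. After enlarging $C_1$, (3) gives

$$|\vartheta_t-\vartheta_s|\le C_1/r_s.\tag{12}$$

The constant $C_1$ depends only on $\rho,\gamma,R$. Put $K=3C_1$, and choose $p>0$ with

$$p':=pe^{KR}\le\min\{\omega_*/4,\ 1/(KR)\}.$$

Then choose a large constant $t_0$. By Lemma B.1(iv), $r_t\ge t/R$ for $t\ge t_0$, so these radii are as large as we need.

**Step 2 (the fixed point).** Define

$$\bar\vartheta_t=\min\Big\{\omega_*,\ \vartheta_t,\ \min_{1\le s\le t}(\vartheta_s+K/r_s)\Big\}.$$

Consider the equations

$$\omega_i=\max\Big\{-\frac\pi2,\ \max_{t_0\le t\le n}\big[\bar\vartheta_t-\pi(i+1-pn\mathcal L_t)_+\big]\Big\},\qquad i=1,\dots,n.\tag{13}$$

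The right side is a continuous map of the cube $[-\pi/2,\omega_*]^n$ into itself. By Brouwer's theorem it has a fixed point, which we take as the dataset.

The term with index $t$ in (13) is below $-\pi/2$ unless $i<pn\mathcal L_t$. In particular, the bulk contains at least $(1-p)n$ samples.

It follows that $\vartheta_t\le\pi/2$ for all $t$. Indeed, at a first violation the bulk would have the smallest logit, hence weight at least $1-p$ in $v_t$. Then $v_t$, and so $\psi_t$, would have a positive first coordinate, a contradiction.

Call a sample *$t$-late* if its maximum in (13) is attained at an index at least $t$. There are fewer than $pn\mathcal L_t$ such samples. By the definition of $\bar\vartheta$, their logits at $\theta_1,\dots,\theta_t$ are at least $-KR$. Their total weight in $v_t$ is therefore at most $p'$.

**Step 3 (the initial phase).** For $t\le t_0$, every sample that is not $t$-late is in the bulk. So $v_t$ has polar angle in $[0,2p']\subset[0,\omega_*/2]$. Thus $\vartheta_{t_0}\le\omega_*/2$, the radii increase up to time $t_0$, and (12) holds for $1\le s\le t=t_0$.

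By Lemma B.1(iii), $f_{t_0}\le Rr_{t_0}$ is bounded independently of $n$. Let $T$ be the first time $t\ge t_0$ with $pn\mathcal L_t<4$. For large $n$, this bound and Lemma B.1(iv) give $t_0<T\le n$.

**Step 4 (growth of the radius).** We show by induction that, for $t_0\le t<T$,

$$0<\vartheta_{t+1}-\vartheta_t\le\frac{C_1}{r_t},\qquad r_{t+1}\ge\frac{r_t\log r_t}{3RC_1}\ge2r_t,\qquad \delta_t\le\log r_{t+1}.\tag{14}$$

Let $t_0\le t\le T$, and assume (14) at all earlier indices from $t_0$ on. Summing the geometric series and using Step 3,

$$\vartheta_t-\vartheta_s\le3C_1/r_s\quad(1\le s\le t),\qquad \vartheta_t\le\omega_*/2+2C_1/r_{t_0}\le\omega_*.$$

Hence $\bar\vartheta_t=\vartheta_t$.

A sample that is not $(t+1)$-late has $\omega_i\le\vartheta_t$, so its logit at $\theta_t$ is nonnegative. By Step 2, $\langle v_{t+1},\theta_t\rangle\ge-p'KR\ge-1$. Thus (11) holds. Since $t\le Rr_t$,

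$$\mathcal L_{t+1}/\mathcal L_t=\tau_t/(2\alpha_t)\le Cr_t^{-1/2}.\tag{15}$$

Now suppose $t<T$. By (13), all samples with $i\le pn\mathcal L_t-1$ have $\omega_i\ge\vartheta_t$, and there are at least $pn\mathcal L_t/2$ of them. Therefore

$$\mathcal L_{t+1}\ge\tfrac p2\,\mathcal L_t\exp\big(-Rr_{t+1}(\vartheta_{t+1}-\vartheta_t)_+\big).$$

For large $t_0$, comparison with (15) gives

$$Rr_{t+1}(\vartheta_{t+1}-\vartheta_t)\ge\tfrac13\log r_t.$$

With (11), this proves the first two claims of (14). It also gives $\tau_t\ge\log r_t/(3\pi R^2r_{t+1})\ge2\overline\alpha/r_{t+1}$. Since $\delta_t=\log(2\alpha_t/\tau_t)$, the third claim follows.

**Step 5 (the final margin).** For large $t_0$, (15) at $t=T$ gives $pn\mathcal L_{T+1}<1$, so no sample is $(T+1)$-late. All logits at $\theta_T$ are then nonnegative, and (12) applies from $T$ to $\infty$. Also $\omega_1\ge\vartheta_{T-1}$ by (13). Hence

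$$\mu_\infty\le R(\vartheta_\infty-\vartheta_{T-1})_+\le\frac{2RC_1}{r_{T-1}}\le\frac{C\log r_T}{r_T}.\tag{16}$$

The last inequality uses Proposition 4.1 and $\delta_{T-1}\le\log r_T$.

Put $\ell=\log r_T$. By the definition of $T$ and (14),

$$\log n-C\le f_T-f_{t_0}\le\sum_{t_0<t\le T}\log r_t.$$

The summands are at most $\ell$ and at least $\log2$ apart. So $\ell\to\infty$ with $n$, and the summands below $\ell/\log\ell$ contribute $O(\ell^2/\log^2\ell)$. By (14), the others are at least $(1-o(1))\log\ell$ apart. Consequently,

$$\log n\le(1+o(1))\frac{\ell^2}{2\log\ell}.$$

For large $n$ this gives $\ell\ge\sqrt{\log n}$, and then $\ell^2\ge(1-o(1))\log n\log\log n$. Substituting in (16) completes the proof. □
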